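# A Sharp Threshold for Sequence Collapse at Initialization in Normalization-Free Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing LayerNorm with a tanh-like nonlinearity keeps the tokens of a sequence apart at large depth. We ask whether it also keeps *different sequences* apart. For infinitely wide transformers at initialization, we prove that the answer changes at a critical attention-to-MLP variance ratio $\rho_c\approx0.830$, independent of the nonlinearity, the inputs, and the softmax temperature. At context size $n$, the limiting cosine distance between the mean-pooled representations of two sequences has order $n^{-1}$ below the threshold, $n^{-1/2}$ at it, and $1$ above it. Stronger attention therefore prevents this collapse. The same threshold decides whether all token cosines approach a common value under arbitrary diffuse attention. It is the point where the exponent $\theta$ of the cross-positional Jacobian correlation crosses one. With uniform attention and symmetric inputs, changing one token moves the pooled output by $O(1/n)$ at every depth if $\theta<1$, and by order one after $n^{1/(\theta-1)+o(1)}$ blocks if $\theta>1$.

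## 1 Introduction

Signal propagation theory asks whether a deep random network can distinguish two inputs (Poole et al., 2016; Schoenholz et al., 2017). In transformers, this is usually studied for two tokens of one sequence (Noci et al., 2022; Cowsik et al., 2024; Giorlandino and Goldt, 2025). Scardala et al. (2027) recently proved a threshold for local token clustering in a normalized, continuous-depth model.

Alekseev (2026) analyzes transformers in which LayerNorm is replaced by Dynamic Tanh (DyT; Zhu et al., 2025) or Dynamic erf (Derf; Chen et al., 2025). With uniform attention and permutation-symmetric inputs, the cosine between tokens has a stable limit $c_\star<1$. The averaged partial Jacobian norm (APJN; Doshi et al., 2023) grows as a stretched exponential. Both statements hold for all positive weight scales, as in tanh residual networks (Yang and Schoenholz, 2017). That analysis also introduces a cross-positional Jacobian correlation $\mathcal K$, which its asymptotic theory neglects.

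These findings suggest that a deep DyT/Derf transformer always separates its inputs. A pooled classifier, however, sees only the average over tokens, and two averages can coincide even when all the tokens are far apart. Does such a network retain which tokens came from the same sequence?

We show that the answer has a sharp threshold, governed by the exponent of $\mathcal K$. The threshold is invisible in $c_\star$ and in the asymptotic APJN, both of which depend smoothly on the weight scales. The standard ViT initialization lies on the collapsing side.

Kernel recurrences for pairs of sequences go back to Hron et al. (2020). Li et al. (2026) show that representations of different sequences contract in random normalized transformers, with attention amplifying the contraction. In our setting attention has the opposite effect. The closest analogues of our transition are the non-oversmoothing phase of graph networks (Epping et al., 2024) and the distinction between microscopic and macroscopic chaos in modular recurrent networks (Kuśmierz et al., 2024). We are not aware of an earlier identification of this transition in transformers. Our results on it are global, almost-sure statements, and they include softmax attention with finitely many heads and inputs without symmetry.

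Section 2 sets up the model, and Section 3 states the results. The appendix contains the proofs.

## 2 Background and Setup

### 2.1 Transformer

We use the architecture of Alekseev (2026). Each block applies $H$-head softmax attention and then a ReLU MLP, both as residual branches with input $\phi(\boldsymbol h)$. All weights are independent centered Gaussians, there are no biases, and logits have the standard inverse-square-root scaling. In that paper's notation for the weight scales, set

$$
a=\sigma_{OV}^2>0,\qquad m=\tfrac12\sigma_{21}^2>0,\qquad \rho=a/m,\qquad \beta=\sigma_Q\sigma_K\ge0 .
$$

Uniform attention corresponds to $\beta=0$.

**Assumption 2.1 (Nonlinearity).** The function $\phi$ is odd and $C^1$, its derivative is bounded and positive, and $\phi(+\infty)=1$.

This includes $\tanh(\alpha h)$ and $\operatorname{erf}(\alpha h)$ for every $\alpha>0$.

### 2.2 Signal Propagation at Initialization

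Two sequences pass through the same network. We index their tokens by disjoint sets $X$ and $Y$, and let $G_{ij}=\boldsymbol h_i\cdot\boldsymbol h_j/d$ be the Gram matrix of all tokens. Define

$$
S_{ij}=\mathbb E_{z\sim\mathcal N(0,G)}[\phi(z_i)\phi(z_j)],\qquad
\kappa(x)=\frac{\sqrt{1-x^2}+x(\pi-\arccos x)}{\pi}.
$$

As the width $d\to\infty$, the two layers of a block act by

$$
\begin{aligned}
\text{attention:}\quad &G\mapsto G+aT, &T&=\frac1H\sum_{h=1}^H A_hSA_h^\top,\\
\text{MLP:}\quad &G\mapsto G+mM, &M_{ij}&=\sqrt{S_{ii}S_{jj}}\;\kappa\Big(\frac{S_{ij}}{\sqrt{S_{ii}S_{jj}}}\Big).
\end{aligned}\tag{1}
$$

Row $i$ of $A_h$ is the softmax of logits $Z_{it}$, where $t$ ranges over the sequence containing $i$. The logits are drawn afresh for each head and layer. They are centered Gaussian with $\mathbb E Z_{it}Z_{ju}=\beta^2S_{ij}S_{tu}$. For one attention layer this limit is due to Hron et al. (2020) and Sakai et al. (2025); Appendix A gives the induction over layers.

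All results concern the Markov chain (1). After $b$ blocks, write

$$
q_i^b=G^b_{ii},\qquad c_{ij}^b=G_{ij}^b\big/\sqrt{q_i^bq_j^b}.
$$

The *pooled distance* $\Delta^b$ is one minus the cosine between the mean token of $X$ and the mean token of $Y$.

## 3 Theory of Sequence Collapse

### 3.1 The Critical Ratio

Define

$$
s(c)=\tfrac2\pi\arcsin c,\qquad k=\kappa\circ s,\qquad F=mk+as,\qquad g(c)=F(c)-c\,\big(m+as(c)\big).
$$

The fixed-point equation of Alekseev (2026) is $g(c_\star)=0$. Put

$$
s_\star=s(c_\star),\qquad D=m+as_\star,\qquad \theta=F'(c_\star)/D .
$$

Here $D$ is the growth of the token variance per block. Let $r_\star$ be the *smallest* root of $F(x)=Dx$ in $[0,1]$. Note that $c_\star$ is always a root.

**Result 3.1 (Critical ratio).** The function $g$ has exactly one zero $c_\star$ in $[0,1)$, and $g'(c_\star)<0$. There is a unique $\rho_c>0$ such that $\theta-1$ has the sign of $\rho-\rho_c$. Moreover, $r_\star=c_\star$ for $\rho\le\rho_c$, and $0<r_\star<c_\star$ for $\rho>\rho_c$.

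Numerically, $\rho_c\approx0.830$, or $\sigma_{OV}/\sigma_{21}\approx0.644$. The proof is in Appendix B.

**Relation to the Jacobian correlation.** In Result C.1 of Alekseev (2026), a block multiplies $\mathcal K$ by $(1+\sigma_{OV}^2\hat p)(1+\sigma_{21}^2\hat\kappa\hat p)$ and adds a source term proportional to $1/n$. Here $\hat p=\mathbb E\phi'(z_1)\phi'(z_2)$ and $2\hat\kappa\to\kappa'(s_\star)$. By Eq. (6) below, the multiplier is $1+\theta/b+o(1/b)$ in the large-context recurrence. Thus the threshold is where the accumulated multiplier $b^{\theta+o(1)}$ overtakes the token variance $Db$.

A single sequence does not show this instability. Raising its cosine also raises the token norms, which supplies the last term in

$$
g'(c_\star)/D=\theta-1-ac_\star s'(c_\star)/D .
$$

A cosine between two different sequences does not affect any norm, so it has no such restoring term.

### 3.2 Softmax Attention: Asymptotic Behavior

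**Result 3.2 (Limiting geometry of two sequences).** Fix $a,m,\beta$, and let $n\ge n_0(a,m,\beta)$. Suppose that each sequence consists of $n$ distinct vectors, that the two sets of vectors are not equal, and that the distinct vectors in their union are linearly independent. There are constants $0<r_n<c_n<1$, independent of $\phi$, $H$, and the inputs, such that almost surely

$$
\lim_{b\to\infty}c_{ij}^b=
\begin{cases}c_n,& i\ne j\text{ in the same sequence},\\ r_n,& i,j\text{ in different sequences}.\end{cases}
$$

As $n\to\infty$, we have $c_n\to c_\star$ and $r_n\to r_\star$. With $\Gamma=a(1-s_\star)e^{\beta^2s_\star(1-s_\star)}$, the limit $\Delta_n=\lim_b\Delta^b$ satisfies

$$
\Delta_n\sim
\begin{cases}
\dfrac1{c_\star n}\Big(1-c_\star+\dfrac{\Gamma}{D(1-\theta)}\Big),&\rho<\rho_c,\\[10pt]
\dfrac1{c_\star}\sqrt{\dfrac{2\Gamma}{F''(c_\star)\,n}},&\rho=\rho_c,\\[10pt]
1-r_\star/c_\star,&\rho>\rho_c .
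\end{cases}\tag{2}
$$

The proof is in Appendix D. The sequences may share all but one token, and the result applies to every pair in a larger batch.

Below the threshold, a token becomes as close to the tokens of an unrelated sequence as to those of its own, up to $O(1/n)$. Above it, each sequence acquires its own common component. In both phases the limit forgets the content of the inputs; what can survive is their partition into sequences.

The table evaluates the formulas of Section 3.1.

| Setting | $\rho$ | $c_\star$ | $r_\star$ | $\theta$ | $\lim_n\Delta_n$ |
|---|---|---|---|---|---|
| Default ViT | 0.5 | 0.66 | 0.66 | 0.79 | 0 |
| Threshold | 0.83 | 0.75 | 0.75 | 1 | 0 |
| $\sigma_{OV}=\sigma_{21}$ | 2 | 0.90 | 0.42 | 1.67 | 0.54 |
| $(\sigma_{21},\sigma_{OV})=(0.6,1.2)$ | 8 | 0.99 | 0.11 | 4.9 | 0.89 |

The last row is the setting in which Alekseev (2026) reports that $\mathcal K$ cannot be neglected. If all weight entries share one standard deviation, then $\rho$ is $2$ divided by the MLP expansion factor. The critical expansion factor is therefore about $2.4$.

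**Comparison with LayerNorm.** For pre-LN, $s(c)$ is replaced by $c$ and $c_\star=1$. Then $F(x)-Dx=m(\kappa(x)-x)$, so $r_\star=1$ and $\theta=1$ for every $\rho$. The corresponding fixed-point equations have no transition.

### 3.3 Arbitrary Diffuse Attention

The threshold does not rely on softmax. Let the $A_h$ in (1) be arbitrary row-stochastic matrices, which may depend on the whole past and on fresh randomness. Call the attention *$\varepsilon$-diffuse* if every row of every head satisfies

$$
\mathbb E\Big[\sum_tA_{it}^2\,\Big|\,\text{past}\Big]\le\varepsilon .
$$

Softmax over any window of at least $w$ tokens qualifies with $\varepsilon=e^{8\beta^2}/w$; see Eq. (9).

**Result 3.3 (Universality of the threshold).** There are $C,\varepsilon_0,\delta_0>0$, depending only on $a$ and $m$, with the following property. Let $G^0$ be positive definite with nonnegative entries, and let the attention be $\varepsilon$-diffuse with $\varepsilon\le\varepsilon_0$. Then almost surely:

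1. For all $i\ne j$,
$$
r_\star-C\sqrt\varepsilon\le\liminf_b c_{ij}^b\le\limsup_b c_{ij}^b\le c_\star+C\varepsilon .
$$
2. If $\rho>\rho_c$ and the tokens form two sequences with no attention between them, then
$$
\limsup_b\Big(\max_{i\ne j}c_{ij}^b-\min_{i\ne j}c_{ij}^b\Big)\ge\delta_0 .
$$

The proof is in Appendix E. For $\rho\le\rho_c$, the interval in part 1 shrinks to $c_\star$ as $\varepsilon\to0$. Permutation symmetry across the whole batch then emerges under every diffuse attention rule, even an adversarial one. For $\rho>\rho_c$, no such rule produces it.

### 3.4 Depth Scale of a One-Token Change

We now use the setting of Alekseev (2026). Let $\beta=0$, and let $\boldsymbol x_0,\dots,\boldsymbol x_n$ have normalized squared norm $q^0$ and pairwise normalized dot product $p^0\in[0,q^0)$. Compare the sequences $(\boldsymbol x_1,\boldsymbol x_2,\dots,\boldsymbol x_n)$ and $(\boldsymbol x_0,\boldsymbol x_2,\dots,\boldsymbol x_n)$.

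**Result 3.4 (Propagation of a one-token change).** There are $C,\eta>0$, independent of $n$, such that the following hold for large $n$.

1. For every $\rho$, the two copies of each unchanged token have cosine at most $1-\eta$ at all depths $b\ge C\log^2n$.
2. If $\rho<\rho_c$, then $\sup_{b\ge1}\Delta^b\le C/n$.
3. If $\rho>\rho_c$ and $0<\xi<1-r_\star/c_\star$, the first depth $b\ge1$ with $\Delta^b\ge\xi$ is $n^{1/(\theta-1)+o(1)}$.

The proof is in Appendix F. Individual tokens separate after polylogarithmic depth, in line with the stretched-exponential APJN. The pooled output responds after polynomial depth, or never. At $\rho=8$, the depth exponent is about $0.26$.

## 4 Conclusion

Deep DyT/Derf transformers keep tokens apart at every weight scale. With long contexts, they keep pooled sequences apart only when attention is strong enough relative to the MLP. The threshold is set by the cross-positional Jacobian correlation, and changing the scale $\alpha$ of the nonlinearity does not move it.

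**Limitations.** Width tends to infinity first, and $\beta$ is fixed as $n$ grows. Result 3.4 assumes uniform attention and symmetric inputs. We ran no experiments and make no claim about training.

# Appendix

Appendix A derives the chain (1), and Appendix B proves Result 3.1. Appendix C collects large-depth estimates. Appendices D, E, and F prove Results 3.2, 3.3, and 3.4. The positive constants $C$ and $\gamma$ may change from line to line.

## A Covariance Propagation

Fix the depth, the number of tokens, and $H$. Suppose the empirical law of the $d$ vectors $(h_{i,\mu})_i$, $\mu\le d$, converges to $\mathcal N(0,G^0)$ in the 2-Wasserstein distance. This holds for a Gaussian input embedding. We show inductively that the empirical laws at successive layers converge jointly in distribution to $\mathcal N(0,G)$, with $G$ following (1).

By the induction hypothesis, the Gram matrix of the vectors $\phi(\boldsymbol h_i)$ converges to $S$. Given the past, the query, key, and value coordinates are independent Gaussian vectors with covariances proportional to this Gram matrix. The central limit theorem gives the stated logits, independent across heads. The law of large numbers gives the Gram matrix of the values.

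Given everything except the output weights, the $d$ coordinates of the branch output are i.i.d. centered Gaussian vectors whose covariance converges to $aT$. Adding them convolves the limiting empirical law with $\mathcal N(0,aT)$.

The same argument applies to the MLP, because

$$
M_{ij}=2\,\mathbb E_{u\sim\mathcal N(0,S)}[\operatorname{ReLU}(u_i)\operatorname{ReLU}(u_j)].\tag{3}
$$

## B The Critical Ratio

The functions $s$, $\kappa$, and $k$ have nonnegative Taylor coefficients summing to one. We have $k(0)=1/\pi$, and the quadratic coefficient $k_2$ of $k$ is positive. Write

$$
g(c)=m(1-c)\big(\rho s(c)-R(c)\big),\qquad R(c)=\frac{c-k(c)}{1-c}.
$$

**Convexity of $R$ in the variable $s$.** Put $c=\sin(\pi s/2)$ and $x=\pi(1-s)/4$. Then

$$
R+1=\frac{1-\kappa(s)}{1-s}\cdot\frac{2x}{\pi\sin^2x}.
$$

The first factor is a power series in $s$ with nonnegative coefficients and a positive constant term. The function $x/\sin^2x$ is $1/x$ plus a power series with nonnegative coefficients, so it is convex. It decreases on $(0,\pi/4]$, because $\tan x<2x$ there.

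Both factors are therefore positive, increasing, and convex in $s\in[0,1)$. Hence $R$ is convex in $s$. It equals $-1/\pi$ at $s=0$ and tends to infinity as $s\to1$.

It follows that $d(R/s)/ds\ge1/(\pi s^2)$, so $R/s$ increases from $-\infty$ to $\infty$. Thus $g$ has a unique zero $c_\star\in[0,1)$, which is positive and simple, with $g>0$ to its left. This zero is continuous and strictly increasing in $\rho\ge0$, and tends to $1$ as $\rho\to\infty$.

**Uniqueness of the threshold.** Since $D=F(c_\star)/c_\star$, the sign of $\theta-1$ is that of

$$
(ck'-k)+\rho\,(cs'-s)\qquad\text{at }c=c_\star .
$$

Both brackets increase with $c$, and the second is positive. The expression therefore increases strictly with $\rho$ and tends to infinity. At $\rho=0$ it is negative: $k(c_\star)=c_\star$, $k(1)=1$, and strict convexity give $k'(c_\star)<1$. So it changes sign exactly once.

The function $F(x)-Dx$ is strictly convex on $[0,1]$, positive at $0$, and zero at $c_\star$ with slope $D(\theta-1)$. This gives the claims about $r_\star$ and proves Result 3.1. ∎

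**Numerical value.** With $s=s_\star$ and $c=\sin(\pi s/2)$,

$$
\rho=\frac{c-\kappa(s)}{s(1-c)},\qquad \theta=\frac{2}{\pi\sqrt{1-c^2}}\cdot\frac{\kappa'(s)+\rho}{1+\rho s}.
$$

The values $s=0.535$ and $s=0.537$ give $(\rho,\theta)\approx(0.8231,\,0.9955)$ and $(0.8322,\,1.0011)$, respectively.

**The inequality $D>a$.** This is equivalent to $\rho(1-s_\star)<1$, and hence to $(1-\kappa(s_\star))(1-s_\star)<1-c_\star$. It follows from $\kappa(s)\ge s$ and $2\sin^2(\pi t/4)>t^2$ for $0<t<1$.

## C Asymptotic Signal Propagation

This appendix applies to any row-stochastic attention. Its constants and deterministic error terms depend only on $\phi,a,m$ and on positive upper and lower bounds for the $q_i^0$.

### C.1 Large-Depth Recurrence

Each block adds at most $a+m$ to $q_i$, and at least $m\,\mathbb E_{z\sim\mathcal N(0,q_i^0)}\phi(z)^2>0$. Hence $q_i^b\asymp b+1$, and cosines change by $O(1/b)$ per layer.

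It follows that $\phi(z_i)-\operatorname{sign}z_i\to0$ in $L^2$. The arcsine formula for Gaussian signs then gives, at both layers of block $b$,

$$
S_{ij}=s(c_{ij}^b)+o(1).
$$

Let $\bar T$ be the conditional expectation of $T$ given the past. It is positive semidefinite, and $\bar T_{ij}$ is a weighted average of entries of $S$. The strong law for bounded martingale differences gives, almost surely,

$$
G^b_{ij}=\sum_{l<b}\big(mk(c_{ij}^l)+a\bar T^l_{ij}\big)+o(b).\tag{4}
$$

A Taylor expansion of $c=c_{ij}^b$ gives

$$
c^{b+1}_{ij}-c=\frac{mk(c)+a\bar T_{ij}}{\sqrt{q_iq_j}}-\frac c2\Big(\frac{m+a\bar T_{ii}}{q_i}+\frac{m+a\bar T_{jj}}{q_j}\Big)+o(1/b)+e_b .\tag{5}
$$

The $e_b$ are martingale differences bounded by $C/b$, so $\sum e_b$ converges almost surely. We call the rest of the right side the *drift*.

Finally, let $(x,y)$ be centered Gaussian with variances $q,q'\to\infty$ and correlation $c$. Since $\phi'\ge0$ and $\int\phi'=2$, dominated convergence applied to the Gaussian density gives

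$$
\sqrt{qq'}\;\mathbb E\phi'(x)\phi'(y)=s'(c)+o(1),\tag{6}
$$

uniformly for $c$ in compact subsets of $(-1,1)$.

### C.2 Two Lemmas

The first lemma is a standard tool of stochastic approximation.

**Lemma C.1 (Comparison).** Suppose $x_{b+1}-x_b=y_b/b+e_b$, where $y_b$ is bounded and $\sum e_b$ converges. If $y_b\le-\gamma<0$ for all large $b$ at which $x_b\ge u$, then $\limsup x_b\le u$.

*Proof.* The sequence $x_b'=x_b+\sum_{l\ge b}e_l$ has increments $y_b/b$, and $x_b'-x_b\to0$. Fix $\eta>0$. For large $b$, the sequence $x'_b$ drops by at least $\gamma/b$ whenever it exceeds $u+\eta$. Since $\sum1/b$ diverges, it falls below this level. It can later exceed the level by at most one increment. ∎

**Lemma C.2 (Separation).** Let $v=G_{jj}-G_{ij}^2/G_{ii}$. If $v\ge v_0>0$ after the first attention layer, then $|c_{ij}^b|\le1-\eta$ for all $b\ge C(1+\log_+^2(1/v_0))$. The constants $C,\eta>0$ do not depend on $v_0$.

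*Proof.* The quantity $v=\min_\lambda\operatorname{Var}(z_j-\lambda z_i)$ is superadditive in $G$, so it never decreases. The odd part of $\operatorname{ReLU}(u)$ is $u/2$, and odd and even parts are orthogonal. By (3), an MLP layer therefore increases $v$ by at least

$$
\tfrac m2\min_\lambda\mathbb E\big(\phi(z_j)-\lambda\phi(z_i)\big)^2\ \ge\ \tfrac m2\,\mathbb E\operatorname{Var}\big(\phi(z_j)\mid z_i\big).
$$

Write $z_j=\mu+\sqrt v\,\zeta$, with $\mu=\mathbb E[z_j\mid z_i]$ and $\zeta$ an independent standard normal. On the event $|\mu|\le\max(1,\sqrt v)$, the conditional variance is at least $\gamma\min(1,v)$. For $v\le1$ this follows from $\min_{[-2,2]}\phi'>0$. For $v\ge1$, compare the events $\zeta\ge2$ and $\zeta\le-2$.

Since $G_{jj}\le C(b+1)$, the event has probability at least $\gamma\max(1,\sqrt v)/\sqrt{b+1}$. Thus block $b$ increases $v$ by at least

$$
\gamma\min(v,\sqrt v)/\sqrt{b+1}.
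$$

While $v\le1$, each block raises $\log v$ by at least $\gamma/\sqrt{b+1}$. Afterwards, each block raises $\sqrt v$ by at least $\gamma/\sqrt{b+1}$. So $v\ge\gamma b$ in the stated range, and $1-c_{ij}^2=v/G_{jj}$ is bounded below. ∎

## D Softmax Attention

This appendix proves Result 3.2. We first check that every pair of tokens has $v>0$ after the first attention layer.

Only two copies of a shared vector need an argument. The variables $\phi(z_t)$ of distinct input vectors are linearly independent, because their Gaussian law has full support. The copy in $X$ gives positive weight to a vector absent from $Y$. Hence $T_{ii}+T_{jj}-2T_{ij}>0$, which implies $v>0$.

We condition on this first layer. By Lemma C.2, all cosines eventually stay in a compact subset of $(-1,1)$. Throughout D.1–D.4, $n$ is fixed.

### D.1 Hermite Expansion of Attention

The matrix $\bar T$ is continuous in $S$. Up to $o(1)$, we may therefore evaluate it at $\hat S_{ij}=s(c_{ij})$, which is the Gram matrix of some unit vectors $w_t$.

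Realize the logits as $Z_{it}=\beta\langle\xi_i,w_t\rangle$, where the $\xi_i$ are centered Gaussian vectors with $\operatorname{Cov}(\xi_i,\xi_j)=\hat S_{ij}I$. Define

$$
V_X(\xi)=\sum_{t\in X}\frac{e^{\beta\langle\xi,w_t\rangle}}{\sum_{u\in X}e^{\beta\langle\xi,w_u\rangle}}\,w_t,\qquad |V_X|\le1,
$$

and let $V_X^{l}$ be its Hermite component of degree $l$. For $i\in X$ and $j\in Y$, Mehler's formula gives

$$
\bar T_{ij}=\Psi_{XY}(\hat S_{ij})+o(1),\qquad \Psi_{XY}(z)=\sum_{l\ge0}\langle V_X^l,V_Y^l\rangle_{L^2}\,z^l .\tag{7}
$$

The same formula holds within one sequence. The coefficients of $\Psi_{XX}$ are nonnegative and sum to at most one. Those of $\Psi_{XY}$ are bounded in absolute value by those of $(\Psi_{XX}+\Psi_{YY})/2$. For $z\in[-1,1]$, the value $\Psi_{XX}(z)$ depends only on the $X$-block of $\hat S$, and does so continuously.

### D.2 Cosines Within a Sequence Become Equal

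Let $f_b=mk+a\Psi_{XX}\circ s$ at block $b$. This is a power series with nonnegative coefficients. Its constant term is at least $m/\pi$, and its quadratic coefficient is at least $mk_2$.

By (4) and (7), $q_i/q_j\to1$ within $X$. Fixing a token $1\in X$, every cosine $c$ within $X$ thus has drift

$$
\big[f_b(c)-cf_b(1)+o(1)\big]/q_1 .
$$

For $c\le0$ we have $c^l\ge c$ for all $l$, so $f_b(c)-cf_b(1)\ge m/\pi$. For $c\ge0$, it is at least $m/\pi-(m+a)c$. Lemma C.1 gives $\liminf c>0$.

The drift of $\log(1-c)$ is

$$
\frac{L_b(c)-f_b(1)+o(1)}{q_1},\qquad L_b(c)=\frac{f_b(1)-f_b(c)}{1-c}.
$$

Expanding the quotient shows that $L_b'\ge mk_2$ on $[0,1)$. Apply Lemma C.1 to $\log(1-c_{ij})-\log(1-c_{i'j'})$ and to its negative. This difference tends to zero for any two pairs in $X$.

### D.3 The Common Value

If all off-diagonal entries of the $X$-block equal $\sigma\in[0,1]$, the common part of the logits cancels in the softmax. Then

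$$
\Psi_{XX}(z)=\sigma+(1-\sigma)\,\omega_n(\sigma,z),\qquad \omega_n(\sigma,z)=\mathbb E\sum_{t=1}^nA_tA_t' .
$$

Here $A$ and $A'$ are the softmaxes of $Z$ and $Z'$. The pairs $(Z_t,Z_t')$ are i.i.d. centered Gaussian with variances $\beta^2(1-\sigma)$ and correlation $z$. The common cosine therefore has drift $[g_n(c)+o(1)]/q_1$, where

$$
g_n(c)=g(c)+a(1-s)\big[\omega_n(s,s)-c\,\omega_n(s,1)\big],\qquad s=s(c).\tag{8}
$$

We need three estimates on $\omega_n$.

*Size.* For any centered Gaussian logits with variances at most $\beta^2$, Jensen's inequality gives

$$
A_t\le n^{-1}e^{Z_t-\bar Z},\qquad\text{and so}\qquad\mathbb E\sum_tA_t^2\le e^{8\beta^2}/n,\tag{9}
$$

where $\bar Z$ is the mean logit. Thus $\omega_n=O(1/n)$.

*Limit.* The first bound in (9) makes $n^2A_1A_1'$ uniformly integrable. The law of large numbers then gives $n\omega_n(\sigma_n,z_n)\to e^{\beta^2(1-\sigma)z}$ whenever $(\sigma_n,z_n)\to(\sigma,z)$.

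*Regularity.* We have $\sum_u|\partial_uA_t|\le2A_t$ and $\sum_{u,v}|\partial_u\partial_vA_t|\le6A_t$. So the absolute second derivatives of $\sum_tA_tA_t'$ in the logits sum to at most $20\sum_tA_tA_t'$. Gaussian interpolation and (9) show that $\omega_n$ has Lipschitz constant $O(1/n)$ on $[0,1]^2$.

Since $\omega_n(s,s)\le\omega_n(s,1)\le1$, we have $g_n(c)\le m(1-c)(\rho-R(c))$. This is negative on an interval $[\bar c,1)$ that does not depend on $n$. On $[0,\bar c]$, the difference $g_n-g$ is $O(1/n)$ in Lipschitz norm.

For large $n$, it follows that $g_n$ has exactly one zero $c_n=c_\star+O(1/n)$ in $[0,1)$, where its sign changes from positive to negative. Put $s_n=s(c_n)$. Lemma C.1 and (4) give, in both sequences,

$$
c_{ij}^b\to c_n,\qquad q_i^b/b\to D_n:=m+as_n+a(1-s_n)\omega_n(s_n,1)=D+O(1/n).
$$

### D.4 Cosines Between Sequences

Both $\Psi_{XX}$ and $\Psi_{YY}$ now converge on $[-1,1]$ to $\Psi(z)=s_n+(1-s_n)\omega_n(s_n,z)$. They are uniformly bounded analytic functions on the unit disc. By Vitali's theorem, they and their derivatives converge locally uniformly.

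The function $f=mk+a\Psi\circ s$ is strictly convex on $[0,1]$, with $f(c_n)=D_nc_n$ and $f(1)=D_n$. Hence

$$
f(x)<D_nx\ \text{ on }(c_n,1),\qquad f'(c_n)<D_n .\tag{10}
$$

Every cross cosine $x$ has drift $[\tilde f_b(x)-D_nx+o(1)]/(D_nb)$, with the same function $\tilde f_b=mk+a\Psi_{XY}\circ s$. The coefficient bound in D.1 gives

$$
|\tilde f_b(x)|\le f(|x|)+o(1),\qquad|\tilde f_b'(x)|\le f'(|x|)+o(1),
$$

locally uniformly on $(-1,1)$.

By the first inequality in (10) and Lemma C.1, $\limsup|x|\le c_n$. By the second, $\tilde f_b(x)-D_nx$ eventually has slope at most $-\gamma$ on a neighborhood of $[-c_n,c_n]$. Lemma C.1 then shows that the difference of any two cross cosines tends to zero.

For a cross pair, $\bar T_{ij}$ is an average of cross entries of $S$, so it equals $s(x)+o(1)$. The drift becomes

$$
\big[F(x)-D_nx+o(1)\big]/(D_nb).
$$

For $x\le0$, we have $F(x)-D_nx\ge mk(x)+(D_n-a)|x|>0$. Here we used $s(|x|)\le|x|$ and $D_n>a$, which holds for large $n$ by Appendix B. At $x=c_n$, Eq. (8) gives

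$$
F(c_n)-D_nc_n=-J_n,\qquad J_n=a(1-s_n)\omega_n(s_n,s_n)>0 .
$$

By convexity on $[0,c_n]$, the function $F(x)-D_nx$ has exactly one zero $r_n$ in $[-c_n,c_n]$. Its sign changes there from positive to negative. Lemma C.1 gives $x\to r_n$.

### D.5 Large Context

Let $r$ be a limit point of $r_n$. Then $F(r)=Dr$, and $F(x)\ge Dx$ on $[0,r]$. Strict convexity forces $r=r_\star$. Averaging the limiting Gram matrix gives

$$
\Delta_n=1-\frac{r_n}{c_n+(1-c_n)/n},
$$

which proves (2) for $\rho>\rho_c$.

For $\rho\le\rho_c$, the gap $y_n=c_n-r_n$ tends to zero. Expanding $F(r_n)=D_nr_n$ around $c_n$ gives

$$
J_n=\big(D(1-\theta)+O(1/n)\big)y_n+\tfrac12\big(F''(c_\star)+o(1)\big)y_n^2 .
$$

By D.3, $J_n\sim\Gamma/n$. Thus $y_n\sim\Gamma/(nD(1-\theta))$ if $\theta<1$, and $y_n\sim\sqrt{2\Gamma/(nF''(c_\star))}$ if $\theta=1$. This proves the remaining cases of (2). ∎

## E Arbitrary Diffuse Attention

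This appendix proves Result 3.3. The entries of $G$ remain nonnegative, because $S_{ij}$ increases with $G_{ij}$ and vanishes when $G_{ij}=0$. By Cauchy–Schwarz, the average defining $\bar T_{ij}$ puts weight at most $\varepsilon$ on the diagonal of $S$.

### E.1 Bounds on the Cosines

Let $u=\max_{i\ne j}\limsup_bc_{ij}^b$, which is less than one by Lemma C.2. Then $\limsup\bar T_{ii}\le\tau:=s(u)+\varepsilon$. In (5), use $\bar T_{ij}\le\sqrt{\bar T_{ii}\bar T_{jj}}$ and

$$
\frac12\Big(\frac{m+a\bar T_{ii}}{q_i}+\frac{m+a\bar T_{jj}}{q_j}\Big)\ge\frac{m+a\sqrt{\bar T_{ii}\bar T_{jj}}}{\sqrt{q_iq_j}} .
$$

The drift is then at most

$$
\big[m(1-c)(\rho\tau-R(c))+o(1)\big]/\sqrt{q_iq_j}.
$$

If $R(u)>\rho\tau$, this is at most $-\gamma/b$ for $c$ near $u$. Lemma C.1 would then put every limit superior strictly below $u$, a contradiction. Hence $R(u)-\rho s(u)\le\rho\varepsilon$.

As a function of $s$, the quantity $R-\rho s$ is convex, equals $-1/\pi$ at $0$, and vanishes at $s_\star$. Therefore $s(u)\le s_\star+\pi\rho\varepsilon$, which gives the upper bound.

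Now let $\ell=\min_{i\ne j}\liminf_bc_{ij}^b\ge0$. By (4),

$$
\limsup q_i/b\le D+C\varepsilon,\qquad\liminf G_{ij}/b\ge F(\ell).
$$

So $F(\ell)-D\ell\le C\varepsilon$. For $\ell\le r_\star$, the bound $F''\ge2mk_2$ gives $F(\ell)-D\ell\ge mk_2(r_\star-\ell)^2$. This proves part 1.

### E.2 Instability Above the Threshold

For a positive semidefinite matrix $K$ on $X\cup Y$, define its Schur complement $K/X$ by

$$
v^\top(K/X)v=\min_w\,(w,v)^\top K(w,v).
$$

It is superadditive in $K$. We write $\odot$ for the entrywise product.

**Lemma E.1 (Conditional linearization).** Let $z\sim\mathcal N(0,G)$ be nondegenerate, let $\psi$ be Lipschitz, and put $K_{ij}=\mathbb E\psi(z_i)\psi(z_j)$. Let $e$ be a linear function of $z_X$. For $i,j\in Y$, set $\lambda_i=\mathbb E[\psi'(z_i)\mid e]$ and $P_{ij}=\mathbb E\lambda_i\lambda_j$. Then

$$
K/X\succeq(G/X)\odot P .
$$

*Proof.* The residual $\zeta=z_Y-\mathbb E[z_Y\mid z_X]$ has covariance $G/X$ and is independent of $z_X$. Put

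$$
U=\sum_{t\in X}w_t\psi(z_t)+\sum_{i\in Y}v_i\psi(z_i),\qquad U'=\sum_{i\in Y}v_i\lambda_i\zeta_i .
$$

Gaussian integration by parts in $\zeta$ gives $\mathbb EUU'=v^\top((G/X)\odot P)v=\mathbb EU'^2$. Thus $\mathbb EU^2\ge\mathbb EU'^2$ for every $w$. ∎

Suppose that $\theta>1$ and that the spread of the cosines is eventually at most $\delta$, where $\varepsilon\le\delta$ and $\delta$ is small. All estimates below hold for large $b$, with constants depending only on $a$ and $m$.

Let $c$ be one of the cosines. By part 1, it stays in a fixed compact subset of $[0,1)$. All entries of $\bar T$ equal $s(c)+O(\delta)$. By (4), $q_i/q_j=1+O(\delta)$, so the drift of $c$ is $[g(c)+O(\delta)]/q_1$. Lemma C.1 and (4) give

$$
c_{ij}=c_\star+O(\delta),\qquad q_i/b=D+O(\delta).
$$

Take $e=\sum_{t\in X}z_t/\sqrt{G_{tt}}$, and let $\alpha_i$ be the correlation of $z_i$ with $e$. Diffuseness forces $|X|\ge1/\varepsilon$, so $\alpha_i\alpha_j=c_\star+O(\delta)$.

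The entry $P_{ij}$ equals $\mathbb E\psi'(x)\psi'(y)$ for a Gaussian pair with variances $G_{ii},G_{jj}$ and correlation $\alpha_i\alpha_j$. This includes the case $i=j$. For $\psi=\phi$, Eq. (6) therefore gives

$$
P_{ij}=\frac{s'(c_\star)+O(\delta)}{Db}.
$$

Apply the same construction to $\psi=\sqrt2\operatorname{ReLU}$ and the covariance $S$, which is positive definite. It gives a matrix $P'$ with entries $\kappa'(s_\star)+O(\delta)$.

Let $\Lambda=G/X$, and let $B_h$ be the $Y$-block of $A_h$. Since $A_h$ is block diagonal, $(A_hSA_h^\top)/X\succeq B_h(S/X)B_h^\top$. Superadditivity, Lemma E.1, and the Schur product theorem show that the two layers satisfy

$$
\Lambda_{\rm new}\succeq\Lambda+\frac aH\sum_hB_h(\Lambda\odot P)B_h^\top,\qquad
\Lambda_{\rm new}\succeq\Lambda+m\,\Lambda\odot P\odot P',
$$

where $P$ is evaluated at the respective layer.

Along the realized trajectory, both right sides are linear maps of $\Lambda$. They preserve the order $\succeq$ and have nonnegative coefficients. At a large depth, choose $\eta>0$ with $\eta\mathbf 1\mathbf 1^\top\preceq\Lambda$, and apply these maps successively to $\eta\mathbf 1\mathbf 1^\top$. The result always remains $\preceq\Lambda$.

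Each $B_h$ is row-stochastic. So each block multiplies the smallest entry of this lower bound by at least

$$
1+\frac{as'(c_\star)+m\kappa'(s_\star)s'(c_\star)-C\delta}{Db}\ \ge\ 1+\frac{\theta-C\delta}{b}.
$$

Hence $q_i\ge\Lambda_{ii}\ge\gamma b^{\theta-C\delta}$ for $i\in Y$ and some $\gamma>0$. If $\delta=\delta_0$ is small enough that $\theta-C\delta_0>1$, this contradicts $q_i=O(b)$. Taking $\varepsilon_0\le\delta_0$ proves part 2. ∎

## F Propagation of a One-Token Change

This appendix proves Result 3.4. The recurrence is deterministic, and the Gram matrix has four values:

- $q$ on the diagonal;
- $p$ within a sequence;
- $w$ between the two copies of an unchanged token;
- $r$ for all other cross pairs.

Initially $w=q$ and $r=p$. Let a tilde denote the corresponding entry of $S$. Attention adds $a[\tilde p+(\tilde q-\tilde p)/n]$ to $q$ and $p$. It adds $a[\tilde r+(n-1)(\tilde w-\tilde r)/n^2]$ to $w$ and $r$. Its increment of $y=p-r$ is therefore

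$$
a\Big[\Big(1-\frac1n\Big)(\tilde p-\tilde r)+\frac{\tilde q-\tilde w}{n}+\frac{\tilde w-\tilde r}{n^2}\Big].\tag{11}
$$

The MLP adds to each entry the same increasing function of that entry. So the inequalities $0\le r\le p$ and $r\le w\le q$ persist. For $b\ge1$ we have $p\ge\gamma q$, and averaging the Gram matrix gives, uniformly in $b$,

$$
\Delta^b=y^b/p^b+O(1/n).\tag{12}
$$

**Individual tokens.** The first attention layer makes $q-w=a(\tilde q-\tilde p)/n^2\ge\gamma/n^2$. Since $v=(q^2-w^2)/q\ge q-w$, Lemma C.2 proves part 1. In particular, $\tilde q-\tilde w\ge\gamma$ from depth $b_1=\lceil C\log^2n\rceil$ onward.

**Growth of the pooled difference.** The cosine $p/q$ has increments $[g(p/q)+O(1/n)+o(1)]/q$, with no noise. By Lemma C.2, it is bounded away from $1$ beyond a depth independent of $n$. Thus, for each $\delta>0$, there are $b_0$ and $n_0$ such that

$$
|p/q-c_\star|\le\delta,\qquad|q/b-D|\le\delta\qquad\text{for }b\ge b_0,\ n\ge n_0 .
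$$

The derivative of $\mathbb E\phi(z_1)\phi(z_2)$ with respect to the covariance is $\mathbb E\phi'(z_1)\phi'(z_2)$. Apply the mean value theorem on $[r,p]$ to (11) and to the MLP increment. Using (6), we obtain

$$
y^{b+1}=(1+\Theta_b/b)\,y^b+\nu_b,\qquad0\le\nu_b\le C/n,
$$

with $\nu_b\ge\gamma/n$ for $b\ge b_1$.

Since $s'$ and $k'$ increase on $[0,1)$, we have $\Theta_b\le\theta+C\delta$ for $b\ge b_0$. For these $b$, we also have $\Theta_b\ge\theta-C\delta$ whenever $y^b\le\delta q^b$. Before depth $b_0$, the multipliers are bounded because $\phi$ is Lipschitz, so $y^b\le C_\delta/n$ there.

If $\theta<1$, choose $\delta$ with $\theta+C\delta<1$. Iteration gives $y^b\le Cb/n$, and (12) proves part 2.

If $\theta>1$, iteration gives $\Delta^b\le C_\delta\,b^{\theta-1+C\delta}/n$. As $\delta$ is arbitrary, the first depth with $\Delta^b\ge\xi$ is at least $n^{1/(\theta-1)-o(1)}$.

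Conversely, for $b>b_1$ we have $y^b\ge(\gamma/n)(b/b_1)^{\theta-C\delta}$ until $y/q$ exceeds $\delta$. This happens at some depth $b_2$ with

$$
b_1\le b_2\le n^{1/(\theta-1-C\delta)+o(1)} .
$$

For large $n$, the cosine $x=r/q$ is then at most $c_\star-\delta/2$. Its increments are $[F(x)-Dx+o(1)]/q$, where the error vanishes as $n\to\infty$, uniformly in $b\ge b_1$.

Fix $x_\xi\in(r_\star,(1-\xi)c_\star)$. The function $F(x)-Dx$ is negative and bounded away from zero on $[x_\xi,c_\star-\delta/2]$. Hence $x\le x_\xi$ at some depth between $b_2$ and $C_{\delta,\xi}\,b_2$. At that depth, (12) gives $\Delta^b\ge1-x_\xi/c_\star-o(1)>\xi$. Letting $\delta\to0$ proves part 3. ∎
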